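\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Converse Limit Theorems for Spectral Weights]{Converse Limit Theorems for Sums with Random Spectral Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ch\'avez and Waldor proved that normalized sums of independent copies of a centered sub-gaussian variable $X$, weighted by the singular values of $\mathcal{G}(n,p)$, converge to $pX$ plus an independent normal variable. We ask which other random graphs, independent of the summands, give this limit. If the edge density tends to $p$ and $X$ is centered, non-normal and of finite variance, then they are exactly the quasirandom ones. For Rademacher $X$ and no assumption on the density, the limit forces quasirandomness if and only if $p\geq 1/2$. For Rademacher $X$ we also determine how far from quasirandom the graphs can be, in expectation, when the Kolmogorov error is $\eps$. The order is $\eps$ for $p>1/2$ and $(\log(1/\eps))^{-3\beta/4}$ for $p=1/2$, where $\beta\approx0.388$ comes from Brownian motion below a square-root boundary.
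\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent copies of a random variable $X$. A limit theorem for $a_1X_1+\cdots+a_nX_n$ leads from the weights to a distribution. The problem of going back from the distribution to the weights is also an old one. Marcinkiewicz \cite{Marcinkiewicz} showed that the law of such a sum determines the moduli of the weights, up to order, when $X$ is not normal and has moments of all orders. Linnik found that this can fail without the moment assumption; see \cite[Ch.~2]{KLR}.

Graph theory has a parallel theme. Following work of Thomason \cite{Thomason}, Chung, Graham and Wilson \cite{CGW} proved that many properties of the Erd\H{o}s-R\'enyi-Gilbert model $\mathcal{G}(n,p)$ are equivalent to one another. Graph sequences with these properties are called quasirandom.

The two themes meet in a result of Ch\'avez and Waldor \cite{CW}, who studied
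\begin{align*}
W_n(\boldsymbol{\lambda})=\frac1n\sum_{j=1}^n\lambda_jX_j\qquad\text{and}\qquad W_n(\boldsymbol{s})=\frac1n\sum_{j=1}^ns_jX_j,
\end{align*}
where $\lambda_j$ and $s_j$ are the eigenvalues and singular values of $\mathcal{G}(n,p)$. For sub-gaussian $X$ with mean zero and variance one they proved that
\begin{align}
W_n(\boldsymbol{s})\to pX+N_p\label{Limit}
\end{align}
in distribution, where $N_p$ is independent of $X$ and normal with mean zero and variance $p(1-p)$. They obtained the same limit for $W_n(\boldsymbol{\lambda})$ when $X$ is also symmetric. Our purpose is to find how far the graph model in \eqref{Limit} can be changed. Quasirandomness is sufficient. Whether it is necessary is a more delicate matter, because \eqref{Limit} averages over the graph, and the errors made by different graphs can cancel.

\subsection{Notation and Terminology}

Throughout, $p\in(0,1)$ is fixed and $G_n$ is a random simple graph of order $n$. Its distribution is arbitrary, but \emph{it is independent of $X_1,X_2,\ldots$}. The weights are now taken from the adjacency matrix $A$ of $G_n$, with $s_1\geq\cdots\geq s_n$. If $X$ is symmetric, then $W_n(\boldsymbol{\lambda})$ and $W_n(\boldsymbol{s})$ have the same law and we write $W_n$ for either. We call $X$ \emph{Rademacher} if it is uniform on $\{-1,1\}$.

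The \emph{density} and the \emph{defect} of a graph $G$ of order $n$ are
\begin{align*}
\rho=\frac{2|E(G)|}{n^2}\qquad\text{and}\qquad\Delta_p(G)=(\rho-p)^2+\Big(\frac{\tr A^4}{n^4}-\rho^4\Big).
\end{align*}
Both terms of the defect are non-negative, since $s_1\geq\rho n$. We call $(G_n)$ \emph{$p$-quasirandom} if $\Delta_p(G_n)\to0$ in probability. For deterministic graphs this is the four-cycle condition of \cite{CGW}. The error in \eqref{Limit} is measured by
\begin{align*}
d_p(G_n)=\sup_{x}\big|\PP(W_n(\boldsymbol{s})\leq x)-\PP(pX+N_p\leq x)\big|,
\end{align*}
where the probability is over both the graph and the summands.

The letter $Z$ denotes a standard normal variable, independent of everything else, and $B$ denotes a standard Brownian motion. Positive constants $c,C$ may change from line to line and depend only on $p$ unless we say otherwise.

\subsection{Statement of Results}

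The first theorem treats models whose density is concentrated.

\begin{theorem}\label{Main1}
Suppose $X$ has mean zero and variance one and is not normal. If $\rho(G_n)\to p$ in probability, then \eqref{Limit} holds if and only if $(G_n)$ is $p$-quasirandom.
\end{theorem}

The other three theorems make no assumption on the density and concern Rademacher summands, the case simulated in \cite[Ex.~1.6]{CW}. Here $\E W_n^2=\E\rho$ and $\E W_n^4=3\E\rho^2-2n^{-4}\E\tr A^4$, so fluctuations of the density can hide an excess of four-cycles from the fourth moment. For $p<1/2$ they can hide it from the entire distribution.

\begin{theorem}\label{Main2}
Suppose $X$ is Rademacher and $p<1/2$. There are random graphs $G_n$ which satisfy \eqref{Limit} although $\PP(\Delta_p(G_n)\geq c)\to1$.
\end{theorem}

\begin{theorem}\label{Main3}
Suppose $X$ is Rademacher and $p>1/2$.

\noindent(a) Every random graph $G_n$ satisfies $\E\Delta_p(G_n)\leq Cd_p(G_n)$ and $d_p(G_n)\geq c/n$.

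\noindent(b) For each $\eps\in(0,1/2]$ there are random graphs with $\limsup_nd_p(G_n)\leq\eps$ and $\lim_n\E\Delta_p(G_n)\geq c\eps$.
\end{theorem}

Our main result concerns the critical density. Let $\beta\in(0,1)$ solve
\begin{align}
\int_0^\infty\big(1-e^{y-y^2/2}\big)\frac{dy}{y^{1+\beta}}=0.\label{Beta}
\end{align}
The integrand changes sign only at $y=2$. Hence $2^\beta$ times the integral decreases strictly from $+\infty$ to $-\infty$ on $(0,1)$, and there is exactly one solution. Numerically, $\beta\approx0.388$.

\begin{theorem}\label{Main4}
Suppose $X$ is Rademacher, $p=1/2$ and $\eps\in(0,1/2]$.

\noindent(a) Every random graph $G_n$ with $d_{1/2}(G_n)\leq\eps$ satisfies
\begin{align*}
\E\Delta_{1/2}(G_n)\leq C\big(\log(1/\eps)\big)^{-3\beta/4}.
\end{align*}
(b) There are random graphs with $\limsup_nd_{1/2}(G_n)\leq\eps$ and
\begin{align*}
\lim_{n\to\infty}\E\Delta_{1/2}(G_n)\geq c\big(\log(1/\eps)\big)^{-3\beta/4}.
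\end{align*}
\end{theorem}

Thus the Rademacher limit theorem characterizes quasirandomness precisely when $p\geq1/2$. At $p=1/2$ it does so without any H\"older bound.

We know of no earlier converse to \eqref{Limit}. The sufficiency in Theorem \ref{Main1} removes the sub-gaussian hypothesis, as asked in \cite[Sec.~8]{CW}, but it is a routine Lindeberg argument. For deterministic graphs and $X$ with all moments, the necessity follows from Marcinkiewicz's comparison of cumulants. Limits that combine a spectral series with an independent normal term also occur for quadratic forms indexed by graphs \cite{BDMM}, and Janson \cite{Janson} uses compactness to study quasirandomness. The order $1/n$ in Theorem \ref{Main3} is the rate which Klartag and Sodin \cite{KS} obtained for typical weights on the sphere.

The constructions use Skorokhod's idea of stopping a Brownian motion \cite{Skorokhod}. Exponents for square-root boundaries go back to Breiman \cite{Breiman} and Shepp \cite{Shepp}; see Uchiyama \cite{Uchiyama} for one-sided boundaries. Bounding derivatives through values at the points $1/m$ is an idea from the polynomial method of Chen, Garza-Vargas, Tropp and van Handel \cite{CGTV,CGV}.

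\subsection{Examples}

The first two examples explain the hypotheses of Theorem \ref{Main1}.

\begin{example}
If $X$ is standard normal, then $W_n$ is conditionally normal with variance $\rho(G_n)$. Hence \eqref{Limit} holds for every model whose density tends to $p$.
\end{example}

\begin{example}
Theorem \ref{Main1} can fail for $W_n(\boldsymbol{\lambda})$ when $X$ is not symmetric. Let $X$ have density $1+g$ with respect to the law of $Z$, where $g\neq0$ is odd and continuous, $|g|\leq1$ and $\E Zg(Z)=0$. If $\xi$ is an independent fair sign, then $\xi X$ is standard normal. Fix $0<b<\min(p,1-p)$ and split the vertices into halves. Given $\xi$, place edges independently, with probability $p+\xi b$ inside the halves and $p-\xi b$ between them. Two eigenvalues are close to $pn$ and $\xi bn$ and the others are $o(n)$. By Lindeberg's theorem, $W_n(\boldsymbol{\lambda})$ tends to $pX_1+\xi bX_2+(p-p^2-b^2)^{1/2}Z$, which has the law of $pX+N_p$.
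\end{example}

\begin{example}
The model behind Theorem \ref{Main2} is explicit. Stop $p+B_t$ at the time $T$ when it leaves $(-\frac12,\frac12)$, or at $T=p(1-p)$ if that comes first. Put $a=|p+B_T|$ and $\rho=a^2+p(1-p)-T$. Sample $\mathcal{G}(\lfloor n\rho/a\rfloor,a^2/\rho)$ and add isolated vertices to reach order $n$.
\end{example}

\subsection{Outline of the Paper}

Section \ref{Section2} replaces graphs by points of a compact space. Section \ref{Section3} compares moment generating functions, and Section \ref{Section4} contains the Brownian and interpolation estimates. Theorems \ref{Main1} and \ref{Main2} are proved in Section \ref{Section5}, Theorem \ref{Main3} in Section \ref{Section6} and Theorem \ref{Main4} in Section \ref{Section7}. Section \ref{Section8} lists two questions.

\section{Spectral and Analytic Prerequisites}\label{Section2}

\subsection{Profiles}

A \emph{profile} is a sequence $\omega=(\rho;a_1,a_2,\ldots)$ with
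\begin{align*}
a_1\geq a_2\geq\cdots\geq0\qquad\text{and}\qquad\sum_ja_j^2\leq\rho\leq a_1\leq1.
\end{align*}
Profiles form a compact metric space under coordinatewise convergence. A graph of order $n$ has the profile $\omega(G)=(\rho;s_1/n,\ldots,s_n/n,0,\ldots)$. For $X$ with mean zero and variance one, define
\begin{align*}
W_\omega=\sum_ja_jX_j+\Big(\rho-\sum_ja_j^2\Big)^{1/2}Z,
\end{align*}
so that $W_{\omega(G_n)}=W_n(\boldsymbol{s})$. Random profiles are always independent of $Z$ and the $X_j$. We also set
\begin{align*}
D(\omega)=(a_1^4-\rho^4)+\sum_{j\geq2}a_j^4\qquad\text{and}\qquad\Delta_p(\omega)=(\rho-p)^2+D(\omega).
\end{align*}
The only zero of $\Delta_p$ is $\omega_p=(p;p,0,\ldots)$, and $W_{\omega_p}$ has the law of $pX+N_p$.

\begin{lemma}\label{Continuity}
The function $\Delta_p$ is continuous. If $\omega(G_n)\to\omega$ in distribution, then $W_n(\boldsymbol{s})\to W_\omega$ in distribution.
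\end{lemma}

\begin{proof}
Write $e^{y^2/2}\E e^{iyX}=1+g(y)$, so that $g(y)=o(y^2)$ at zero. For a fixed profile, the characteristic function of $W_\omega$ is
\begin{align}
\phi_\omega(y)=e^{-\rho y^2/2}\prod_j\big(1+g(a_jy)\big).\label{CF}
\end{align}
Since $a_j^2\leq1/j$ and $\sum a_j^2\leq1$, this product and the series $\sum a_j^4$ converge uniformly in $\omega$. Both are therefore continuous in $\omega$, and L\'evy's theorem applies.
\end{proof}

By compactness, $(G_n)$ is $p$-quasirandom if and only if $\omega(G_n)\to\omega_p$ in probability.

\subsection{Attainable Profiles}\label{Section2.2}

Call $\omega$ \emph{attainable} if it is the limit of $\omega(G_n)$ for some deterministic graphs $G_n$ of order $n$. Any random attainable profile $\omega$ is then an almost sure limit of profiles of random graphs: let $G_n$ be a graph of order $n$ whose profile is nearest to $\omega$.

\begin{lemma}\label{Attainable}
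Put $c_0=2^{-8}$. The following profiles are attainable.

\noindent(a) $(a^2+v;a,0,\ldots)$, where $0\leq a\leq1$ and $0\leq v\leq a(1-a)$.

\noindent(b) $(\frac12-t;\frac12,b,\ldots,b,0,\ldots)$ with $j$ copies of $b$, where $0\leq t\leq\frac18$ and $jb^2\leq c_0$.
\end{lemma}

\begin{proof}
Let $P$ be a symmetric $[0,1]$-valued kernel on a finite uniform probability space, and let $0<\alpha\leq1$. Divide $\lfloor\alpha n\rfloor$ vertices evenly among the points of the space, join them independently with the probabilities given by $P$, and leave the other vertices isolated. Since $\E\tr(A-\E A)^4\leq2n^3$, we have $\|A-\E A\|=o(n)$ in probability. Weyl's inequality shows that the profile with density $\alpha^2\E P$, whose $a_j$ are the singular values of the integral operator $\alpha P$, is attainable.

For (a) with $a>0$, put $\rho=a^2+v$ and take $\alpha=\rho/a$ and $P=a^2/\rho$. For $a=0$ take the empty graph.

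For (b), consider the kernel $2^{i/2}\sigma\sigma'(-1)^{u\cdot u'}$ on pairs of points $(\sigma,u)\in\{\pm1\}\times\mathbb{F}_2^i$. It annihilates constants, and its non-zero singular values are $2^i$ ones. Add these kernels, on independent coordinates, over the powers $2^i$ in the binary expansion of $j$. The sum $K$ annihilates constants, its non-zero singular values are $j$ ones, and $|K|\leq4\sqrt j$. Take $\alpha=1-2t$ and $P=(\frac12+bK)/\alpha$. Since $|bK|\leq\frac14$ and $\alpha\geq\frac34$, the values of $P$ lie in $[0,1]$.
\end{proof}

\subsection{Two Classical Inequalities}

Suppose two distribution functions $F_1,F_2$ have mean zero and characteristic functions $\phi_1,\phi_2$, and $F_2$ has a density bounded by one. Esseen's inequality \cite[Sec.~XVI.3]{Feller} states that for $T>0$,
\begin{align}
\sup_x|F_1(x)-F_2(x)|\leq C\int_0^T\frac{|\phi_1(y)-\phi_2(y)|}{y}\,dy+\frac CT.\label{Esseen}
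\end{align}

Put $I_t=[-\sqrt t/2,\sqrt t/2]$. Suppose $u\geq0$ solves $\partial_tu+\frac12\partial_x^2u=0$ in the rectangle $|x|<\frac45\sqrt r$, $\frac34r<t<3r$. After scaling and reversal of time, the parabolic Harnack inequality \cite{Moser} gives
\begin{align}
\max_{x\in I_{2r}}u(x,2r)\leq C\min_{x\in I_r}u(x,r).\label{Harnack}
\end{align}

\section{A Comparison Lemma for Rademacher Sums}\label{Section3}

Suppose $X$ is Rademacher and put $h(z)=e^{-z^2/2}\cosh z$. Then
\begin{align*}
M_\omega(z)=\E e^{zW_\omega}=e^{\rho z^2/2}\prod_jh(a_jz).
\end{align*}
For $q\in[0,1]$ we write $M_q(z)=M_{\omega_q}(z)=e^{q(1-q)z^2/2}\cosh(qz)$. Let $\mathcal{S}$ be the closed sector $|\arg z|\leq\pi/8$.

\begin{lemma}\label{Comparison}
Let $\omega$ be a profile with density $\rho$.

\noindent(a) $|M_\omega(z)|\leq|M_\rho(z)|$ for $z\in\mathcal{S}$.

\noindent(b) $M_\omega(\theta)\leq M_\rho(\theta)-cD(\omega)$ for $\theta$ in a compact subset of $(0,\infty)$, with $c$ depending on that subset.

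\noindent(c) $|M_\omega(z)-M_\rho(z)|\leq Ce^{C|z|^2}D(\omega)$ for $z\in\mathbb{C}$.
\end{lemma}

\begin{proof}
We pass from $M_\omega$ to $M_\rho$ by lowering $a_1$ to $\rho$ and the other $a_j$ to zero.

The product formula for $\cosh$ gives $h(z)=\prod_{i\geq1}(1+\zeta_i)e^{-\zeta_i}$, in which $\zeta_i=z^2/((i-\frac12)\pi)^2$. If $|\arg\zeta|\leq\pi/4$ and $r\geq0$, then
\begin{align*}
\frac{d}{dr}\log\big|(1+r\zeta)e^{-r\zeta}\big|=-r\,\frac{\re(\zeta^2)+r|\zeta|^2\re\zeta}{|1+r\zeta|^2}\leq0.
\end{align*}
Hence $|h(az)|$ is non-increasing in $a\geq0$ for $z\in\mathcal{S}$, which proves (a).

On a bounded subset of $[0,\infty)$ we have $(\log h)'(x)=\tanh x-x\leq-cx^3$. Thus $M_\omega(\theta)\leq M_\rho(\theta)e^{-cD(\omega)}$, and (b) follows because $M_\rho(\theta)\geq1$ and $D\leq1$.

Finally, $|h(z)|\leq e^{|z|^2}$ and $|h'(z)|\leq|z|^3e^{|z|^2}$. For $0\leq a'\leq a\leq1$ this gives $|h(az)-h(a'z)|\leq|z|^4e^{|z|^2}(a^4-a'^4)$. Changing one factor at a time proves (c).
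\end{proof}

\section{Brownian and Interpolation Estimates}\label{Section4}

\subsection{Stopped Brownian Motion}

\begin{lemma}\label{Stopping}
Suppose $X$ is Rademacher, $|y|\leq\frac12$ and $0\leq v\leq\frac14$. There is a random attainable profile $\omega=(a^2+w;a,0,\ldots)$ such that $W_\omega$ has the law of $yX+\sqrt vZ$. Moreover, $a=\frac12$ or $w=0$ almost surely.
\end{lemma}

\begin{proof}
Let $T$ be the minimum of $v$ and the first time that $|y+B_t|=\frac12$. Put $a=|y+B_T|$ and $w=v-T$. Either $a=\frac12$ and $w\leq\frac14$, or $a\leq\frac12$ and $w=0$, so Lemma \ref{Attainable}(a) applies. By symmetry, $aX+\sqrt wZ$ has the law of $X(y+B_T+\sqrt{v-T}Z)$. By the strong Markov property this is the law of $X(y+B_v)$, and hence of $yX+\sqrt vZ$.
\end{proof}

The exponent in the next lemma is classical. We include a proof because we need a second barrier and control of both endpoints.

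\begin{lemma}\label{Survival}
There is $t_0\in(0,\frac1{16})$ such that for $0<r\leq t\leq t_0$,
\begin{align*}
\PP\big(B_r\in I_r,\ B_t\in I_t,\ -1<B_\tau<\sqrt\tau\text{ for all }\tau\in[r,t]\big)\geq c\,(r/t)^{\beta/2}.
\end{align*}
\end{lemma}

\begin{proof}
For $t>0$ define $H$ and $\varphi$ by
\begin{align*}
H(x,t)=\int_0^\infty\big(1-e^{\theta x-\theta^2t/2}\big)\frac{d\theta}{\theta^{1+\beta}}=t^{\beta/2}\varphi(x/\sqrt t).
\end{align*}
Then $\partial_tH+\frac12\partial_x^2H=0$. The function $\varphi$ is strictly decreasing and $\varphi(1)=0$ by \eqref{Beta}. Moreover, $0<\varphi(x)\leq C(1+|x|)$ for $x<1$.

The process $e^{-L/2}B_{e^L}$ is a stationary, reversible Ornstein-Uhlenbeck process. Let $P_L$ be its semigroup killed at $1$, acting on $L^2(-\infty,1)$ with the Gaussian weight. It is self-adjoint, and it is positive semidefinite because $P_L=P_{L/2}^2$. Optional stopping for $H(B_t,t)$ gives $P_L\varphi=e^{-\beta L/2}\varphi$. Since $\varphi>0$, Schur's test gives $\|P_L\|=e^{-\beta L/2}$. Projecting the indicator of $I_1$ onto $\varphi$ gives
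\begin{align*}
\langle\mathbf{1}_{I_1},P_L\mathbf{1}_{I_1}\rangle\geq ce^{-\beta L/2}.
\end{align*}
With $L=\log(t/r)$, this is the claim without the barrier at $-1$.

Put $t_i=2^{-i}t$ and $r_i=\max(r,t_i/2)$ for those $i\geq0$ with $t_i\geq r$. Consider the event that $B$ stays below $\sqrt\tau$ on $[r,r_i]$ and visits $(-\infty,-1]$ during $[r_i,t_i]$. By the norm bound and the Cauchy-Schwarz inequality, its probability is at most
\begin{align*}
(r/r_i)^{\beta/2}\,\PP\Big(\min_{\tau\leq t_i}B_\tau\leq-1\Big)^{1/2}\leq(r/t)^{\beta/2}\,2^{i+1}e^{-2^i/(4t)}.
\end{align*}
For small $t$ the sum over $i$ is less than half of the preceding lower bound.
\end{proof}

\subsection{Interpolation from the Points $1/m$}

The following is a weighted, analytic variant of the interpolation step in \cite{CGV}.

\begin{lemma}\label{Interpolation}
Let $k\geq2$ be an integer. Suppose $\Phi$ is analytic with $|\Phi|\leq e^{2k}$ on the disc $|w|\leq1/k$, and $|\Phi(1/m)|\leq(1+k^3/m)^2$ for all integers $m\geq k$. Then $|\Phi''(0)|\leq Ck^6$.
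\end{lemma}

\begin{proof}
Let $\mu\geq10k$ be a non-integer and let $\mu_0$ be a nearest integer. Integrate
\begin{align*}
\Phi(1/z)\,\frac{\sin(z-\mu)}{(z-\mu)^2}\,e^{-(z-\mu)^2/(8k)}\,\frac{\sin\pi\mu}{\sin\pi z}
\end{align*}
around the rectangle $|\re z-\mu_0|\leq4k+\frac12$, $|\im z|\leq4k$, which lies in $\re z\geq\mu/2$. On its boundary, with $z-\mu=x+iy$, the integrand has modulus at most $Ck^{-2}\exp(2k-|y|-x^2/(8k))\leq Ck^{-2}$. The residue at $\mu$ is $\Phi(1/\mu)$. The residue at an integer $m$ has modulus at most $|\Phi(1/m)|\min(1,|m-\mu|^{-2})$. Consequently,
\begin{align*}
|\Phi(w)|\leq C(1+k^3w)^2\qquad\text{for }0\leq w\leq1/(10k).
\end{align*}

On this interval $\Phi$ differs from its Taylor polynomial of degree $k$ by at most $e^{2k}10^{-k}\leq1$. Write that polynomial as $P(10kw)$, so that $|P(x)|\leq C(1+k^2x)^2$ on $[0,1]$. Let $T_k$ be the Chebyshev polynomial and put $Q(x)=(1-T_k(1-2x))/(2k^2x)$. Then $Q(0)=1$ and $0\leq Q\leq\min(1,1/(k^2x))$ on $[0,1]$. The polynomials $Q^2$ and $PQ^2$ are thus bounded by $C$ on $[0,1]$ and have degree at most $3k$. By Markov's inequality for polynomials, their $i$th derivatives at zero are $O(k^{2i})$ for $i\leq2$. The quotient rule gives $|P''(0)|\leq Ck^4$, as required.
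\end{proof}

\section{Proof of Theorems \ref{Main1} and \ref{Main2}}\label{Section5}

\subsection{Proof of Theorem \ref{Main1}}

Quasirandomness implies \eqref{Limit} by Lemma \ref{Continuity}. Suppose that \eqref{Limit} holds and $(G_n)$ is not $p$-quasirandom. Along a subsequence, $\omega(G_n)$ converges in distribution to a random profile $\omega$ with $\rho=p$ and $\PP(\omega\neq\omega_p)>0$. Since $a_1\geq p$,
\begin{align*}
\gamma_i=\E\sum_ja_j^i-p^i>0\qquad\text{for all }i\geq2.
\end{align*}
Lemma \ref{Continuity} and \eqref{CF} give $\E\prod_j(1+g(a_jy))=1+g(py)$.

We prove by induction on $r\geq1$ that the first $2r$ moments of $X$ exist and equal those of $Z$. This is assumed for $r=1$. If it holds for $r$, then $\psi(y)=\E e^{iyX}-e^{-y^2/2}$ is $o(y^{2r})$ at zero, and $g(y)=\psi(y)+o(y^{2r+2})$. The product differs from $1+\sum_jg(a_jy)$ by $o(y^{4r})$, uniformly in $\omega$. As $4r\geq2r+2$, we obtain
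\begin{align}
\E\sum_j\psi(a_jy)-\psi(py)=o(y^{2r+2}).\label{Linearized}
\end{align}

Let $Q$ be the $2r$-fold integral from zero of $1-\cos x$. It is even and increasing on $[0,\infty)$. It is bounded above by $x^{2r+2}/(2r+2)!$ and asymptotic to this at zero. Since $\re\psi(y)=(-1)^{r+1}\E[Q(yX)-Q(yZ)]$, relation \eqref{Linearized} yields
\begin{align*}
\E\Big[Q(a_1yX)-Q(pyX)+\sum_{j\geq2}Q(a_jyX)\Big]=O(y^{2r+2}).
\end{align*}
The quantity in brackets is non-negative, so Fatou's lemma gives $\gamma_{2r+2}\E X^{2r+2}<\infty$. We may therefore expand $\psi(y)=\psi_1y^{2r+1}+\psi_2y^{2r+2}+o(y^{2r+2})$. Now \eqref{Linearized} gives $\psi_1\gamma_{2r+1}=\psi_2\gamma_{2r+2}=0$, which completes the induction. Thus $X$ is normal, a contradiction. \qed

\subsection{Proof of Theorem \ref{Main2}}

Apply Lemma \ref{Stopping} with $y=p$ and $v=p(1-p)$, and choose graphs with $\omega(G_n)\to\omega$ as in Section \ref{Section2.2}. Lemma \ref{Continuity} gives \eqref{Limit}. The profiles $(a^2+w;a,0,\ldots)$ with $a=\frac12$ or $w=0$ form a compact set. It omits $\omega_p$ because $0<p<\frac12$, so $\Delta_p$ has a positive minimum on it. \qed

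\section{Proof of Theorem \ref{Main3}}\label{Section6}

For $\theta>0$ we have
\begin{align*}
\partial_q\log M_q(\theta)&=\theta\big(\tanh(q\theta)-(q-\tfrac12)\theta\big),\\
\partial_q^2\log M_q(\theta)&=-\theta^2\tanh^2(q\theta).
\end{align*}
Put $\dot M(z)=\partial_qM_q(z)|_{q=p}$. The ratio $\tanh(p\theta)/\theta$ decreases strictly from $p$ to zero. Since $p>\frac12$, there is a point $\theta>0$ at which $\dot M$ vanishes and changes sign. Fix this point. Concavity gives $M_q(\theta)\leq M_p(\theta)-c(q-p)^2$ for $q\in[0,1]$. Define
\begin{align*}
F_\omega(z)=M_\omega(z)-M_p(z)-(\rho-p)\dot M(z).
\end{align*}
Lemma \ref{Comparison}(b) shows that $F_\omega(\theta)\leq-c\Delta_p(\omega)$. Lemma \ref{Comparison}(c) and Taylor's theorem show that $|F_\omega(z)|\leq Ce^{C|z|^2}\Delta_p(\omega)$. By Cauchy's estimate,
\begin{align}
|F_\omega(\theta+z)-F_\omega(\theta)|\leq C|z|e^{C|z|^2}\Delta_p(\omega).\label{Cauchy}
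\end{align}

For small $\eta>0$ the function $x\mapsto\E\dot M(x+i\eta Z)$ is real and continuous on $\mathbb{R}$, and it tends to $\dot M$ as $\eta\to0$. It therefore has a zero $\theta_\eta$ with $\theta_\eta\to\theta$. Put
\begin{align*}
f(x)=\E e^{(\theta_\eta+i\eta Z)x}=e^{\theta_\eta x-\eta^2x^2/2}.
\end{align*}
By \eqref{Cauchy}, we can fix $\eta$ so small that every profile satisfies
\begin{align*}
\E f(W_\omega)-\E f(W_{\omega_p})=\E F_\omega(\theta_\eta+i\eta Z)\leq-c\Delta_p(\omega).
\end{align*}
Averaging over $\omega(G_n)$ and integrating by parts gives $c\,\E\Delta_p(G_n)\leq d_p(G_n)\int|f'|$. This is the first inequality in (a).

For any graph $G$ of order $n$, the Cauchy-Schwarz inequality gives
\begin{align*}
n\Delta_p(G)\geq(\rho-p)^2+(a_1^4-\rho^4)+(\rho-a_1^2)^2.
\end{align*}
The right side has no zero on the compact set $0\leq\rho\leq a_1\leq1$. This proves the second inequality in (a).

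For (b), take the empty graph with probability $\eps$ and $\mathcal{G}(n,p)$ otherwise. Then $\limsup d_p(G_n)\leq\eps$ and $\E\Delta_p(G_n)\to p^2\eps$. \qed

\section{Proof of Theorem \ref{Main4}}\label{Section7}

In this section $X$ is Rademacher and $\Delta=\Delta_{1/2}$.

\subsection{The Upper Bound}

Put $R_\omega=M_\omega/M_{1/2}$ and $x=\rho-\frac12$. We have
\begin{align}
\frac{M_\rho(z)}{M_{1/2}(z)}=\frac{\cosh(\rho z)}{\cosh(z/2)}e^{-x^2z^2/2}=\big(\cosh xz+\tanh(z/2)\sinh xz\big)e^{-x^2z^2/2}.\label{Ratio}
\end{align}
By \eqref{Ratio} and Lemma \ref{Comparison}, the difference $e^{|x|\theta-x^2\theta^2/2}-R_\omega(\theta)$ is non-negative for $\theta>0$. For $1\leq\theta\leq2$ it is at least $c(|x|+D(\omega))\geq c\Delta(\omega)$. Rescaling \eqref{Beta} by $|x|$ therefore gives
\begin{align}
\int_0^\infty\big(1-R_\omega(\theta)\big)\frac{d\theta}{\theta^{1+\beta}}\geq c\Delta(\omega).\label{Certificate}
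\end{align}

Put $R=\E R_{\omega(G_n)}$ and $k=\log(1/\eps)$. As $\Delta$ is bounded, we may assume that $k$ is large. On $\mathcal{S}$ we have $|\cosh(z/2)|\geq ce^{\re z/2}$ and $\re(z^2)\geq|z|^2/\sqrt2$. Lemma \ref{Comparison}(a) and \eqref{Ratio} then give
\begin{align*}
|R_\omega(z)|\leq C\exp\big(|xz|-|xz|^2/3\big)\leq C\qquad\text{for }z\in\mathcal{S}.
\end{align*}

Every profile has $M_\omega(\theta)\leq e^{\theta^2/2}$ for real $\theta$. Hence the distribution functions of $W_n$ and $W_{\omega_{1/2}}$ differ at $y$ by at most $\min(\eps,e^{-y^2/2})\leq e^{-k/2-y^2/4}$. Integration by parts gives $|\E e^{zW_n}-M_{1/2}(z)|\leq C|z|e^{|z|^2-k/2}$. With $r_0=\sqrt k/2$, it follows that
\begin{align*}
|R(z)-1|\leq C|z|e^{-k/4}\qquad\text{for }z\in\mathcal{S},\ |z|\leq r_0.
\end{align*}

Now consider $(R(z)-1)\exp(\frac k5(r_0/z)^4)$ on $\mathcal{S}\cap\{|z|\geq r_0\}$, where it is bounded and analytic. Its modulus is at most $C$ on the arc. The same holds on the two rays, where $z^4$ is imaginary. By the Phragm\'en-Lindel\"of principle,
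\begin{align*}
|R(\theta)-1|\leq C\exp\big(-k^3/(80\theta^4)\big)\qquad\text{for }\theta\geq r_0.
\end{align*}
Averaging \eqref{Certificate} now proves (a), since
\begin{align*}
\E\Delta(G_n)\leq Cr_0e^{-k/4}+C\int_0^\infty e^{-k^3/(80\theta^4)}\frac{d\theta}{\theta^{1+\beta}}\leq Ck^{-3\beta/4}.
\end{align*}

\subsection{Reduction of the Lower Bound to Test Functions}

We deduce (b) by duality from the following statement.

\begin{proposition}\label{Dual}
There is $c_1>0$ such that the following holds for all large integers $k$. Let $f(x)=\int\cos(xy)\,d\nu(y)$, where $\nu$ is a real measure on $[0,\infty)$ of total variation at most $3e^k$. Suppose that $\eta>0$, that $\E f(W_{\omega_{1/2}})=1$, and that $\E f(W_\omega)\geq\Delta(\omega)/\eta$ for every attainable $\omega$. Then $\eta>c_1k^{-3\beta/4}$.
\end{proposition}

Assume this for now and put $\eta=c_1k^{-3\beta/4}$. In $C[0,e^k]\times\mathbb{R}$ consider the convex set of pairs $(\E\phi_\omega-\phi_{\omega_{1/2}},\E\Delta(\omega))$, where $\omega$ is a random attainable profile with finitely many values. We claim that it meets the open convex set $\{(g,r):\|g\|_\infty<e^{-k},\ r>\eta\}$.

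If it does not, then the Hahn-Banach theorem gives a real measure $\nu_0$ and a number $L\geq0$, not both zero, such that every attainable $\omega$ satisfies
\begin{align*}
\int(\phi_\omega-\phi_{\omega_{1/2}})\,d\nu_0-L\Delta(\omega)\geq e^{-k}\|\nu_0\|-L\eta.
\end{align*}
Taking $\omega=\omega_{1/2}$ gives $\|\nu_0\|\leq e^kL\eta$. Thus $L>0$, and we normalize so that $L\eta=1$. Add to $\nu_0$ an atom at zero of mass $1-\int\phi_{\omega_{1/2}}\,d\nu_0$. The resulting measure satisfies the hypotheses of Proposition \ref{Dual} but not its conclusion. This proves the claim.

We thus have a random attainable profile with $\E\Delta(\omega)>\eta$ and
\begin{align*}
|\E\phi_\omega(y)-\phi_{\omega_{1/2}}(y)|\leq\min(e^{-k},y^2)\qquad\text{for }0\leq y\leq e^k.
\end{align*}
The bound $y^2$ holds because both laws are centered with variance at most one. By \eqref{Esseen}, their Kolmogorov distance is at most $Cke^{-k}$. Choose graphs with $\omega(G_n)\to\omega$. Since $W_{\omega_{1/2}}$ has a bounded density, Lemma \ref{Continuity} gives $\limsup d_{1/2}(G_n)\leq Cke^{-k}$ and $\lim\E\Delta(G_n)>\eta$. Taking $k$ to be $\lceil2\log(1/\eps)\rceil$ plus a large fixed integer proves (b).

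\subsection{Proof of Proposition \ref{Dual}}

For $0\leq t\leq\frac14$ define
\begin{align*}
u(x,t)=\E f\Big(\tfrac12+x+\sqrt{\tfrac14-t}\,Z\Big)\qquad\text{and}\qquad U(t)=u(0,t).
\end{align*}
Since $f$ is even, $\frac12+x$ may be replaced here by $(\frac12+x)X$. In particular, $U(0)=1$. Put
\begin{align*}
\delta=k^{-3/2}\qquad\text{and}\qquad\Lambda=\max_{0\leq t\leq\delta}U(t)\geq1.
\end{align*}
We show first that $\Lambda\geq c\delta^{\beta/2}/\eta$, and then that $\Lambda\leq C$.

\medskip
\noindent\emph{Step 1: Profiles with one non-zero weight.} The function $u$ is bounded and solves $\partial_tu+\frac12\partial_x^2u=0$. It is non-negative for $-1\leq x\leq\sqrt t$. This follows from Lemma \ref{Attainable}(a) when $|x|\leq\sqrt t$, and from Lemma \ref{Stopping} when $-1\leq x\leq0$. Stop the martingale $u(B_\tau,\tau)$, $\tau\geq2r$, when it reaches the boundary of this region. For $0<2r\leq t\leq t_0$, Lemma \ref{Survival} and \eqref{Harnack} give
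\begin{align}
c\,(r/t)^{\beta/2}\min_{I_t}u(\cdot,t)\leq\E\big[u(B_{2r},2r);B_{2r}\in I_{2r}\big]\leq CU(r).\label{Chain}
\end{align}
The points $(x,t_0)$ with $x\in I_{t_0}$ correspond to a fixed compact set of attainable profiles which omits $\omega_{1/2}$. Hence $u\geq c/\eta$ at these points, and
\begin{align}
\Lambda\geq U(\delta)\geq c\delta^{\beta/2}/\eta.\label{LambdaLower}
\end{align}
Applying \eqref{Chain} at time $t/2$, and \eqref{Harnack} once more, also gives
\begin{align}
U(t)\leq C(t/r)^{\beta/2}U(r)\qquad\text{for }0<4r\leq t\leq t_0.\label{Growth}
\end{align}

\medskip
\noindent\emph{Step 2: Profiles with many small weights.} Fix an integer $m\geq k$ and put $b=\sqrt{c_0/m}$. For $0\leq j\leq m$ and $0\leq t\leq\frac18$ define
\begin{align*}
U_j(t)=\E f\Big(\tfrac12+b(X_1+\cdots+X_j)+\sqrt{\tfrac14-t-jb^2}\,Z\Big).
\end{align*}
These functions are non-negative by Lemma \ref{Attainable}(b). We claim that
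\begin{align}
\int_0^\delta r\,U_m(r+b^2)\,dr\leq C\Lambda\delta^2(1+k^3/m)^2.\label{Samples}
\end{align}

Let $\tau_0=0$, and let $\tau_{j+1}$ be the first time after $\tau_j$ at which $B$ is at distance $b$ from $B_{\tau_j}$. The displacements are independent fair signs times $b$, and they are independent of the sequence $(\tau_j)$. The exit time $\tau_1/b^2$ has mean $1$ and variance $2/3$, and $\E e^{\tau_1/(2b^2)}=1/\cos1<2$. Thus $S_j=\tau_j-jb^2$ is a centered random walk with steps at least $-b^2$, and
\begin{align*}
\PP(\tau_m>\tfrac1{16})\leq2^me^{-8m}\leq e^{-7k}.
\end{align*}

Put $\ell=\max(\delta,m^{-1/2})$, so that $b^2\leq\ell\leq k^{-1/2}$, and take $t\in[b^2,4\ell]$. Let $J$ be the minimum of $m$ and the first $j$ with $t+S_j<b^2$. On the event $\tau_J\leq\frac1{16}$ we have $0\leq t+S_J\leq\frac18$. Apply the strong Markov property at $\tau_J$ to $U(t)=\E f(\frac12+B_{1/4-t})$. Since $|f|\leq3e^k$, we obtain
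\begin{align*}
U(t)+1&\geq\E\big[U_J(t+S_J);\ \tau_J\leq\tfrac1{16}\big]\\
&\geq\E\big[U_m(t+S_m);\ t+S_j\geq b^2\text{ for all }j\leq m,\ t+S_m\leq b^2+\delta\big].
\end{align*}
For the second inequality, note that the last event forces $J=m$ and $\tau_m\leq c_0+\delta$.

Integrate over $t\in[b^2,4\ell]$ and substitute $t+S_m=r+b^2$. In terms of the reversed walk $\widehat S_j=S_{m-j}-S_m$, this yields
\begin{align}
\int_{b^2}^{4\ell}(U(t)+1)\,dt\geq\int_0^\delta U_m(r+b^2)\,\PP\big(0\leq r+\widehat S_j\leq3\ell\text{ for all }j\leq m\big)\,dr.\label{Reversal}
\end{align}
Extend $\widehat S$ to an infinite walk. Its steps are centered and at most $b^2$. By Wald's identity, $r+\widehat S$ first leaves $[0,\ell)$ through the top with probability at least $r/(2\ell)$, and it then lies in $[\ell,2\ell]$. Since $\operatorname{Var}S_m\leq\ell^2/2$, Kolmogorov's inequality shows that with probability at least $\frac12$ it stays within $\ell$ of that position for the next $m$ steps. The probability in \eqref{Reversal} is therefore at least $r/(4\ell)$.

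By \eqref{Growth} with $r=\delta/4$, we have $U\leq C\Lambda\ell/\delta$ on $[0,4\ell]$. Hence the integral in \eqref{Samples} is at most $C\Lambda\delta^2(\ell/\delta)^3$. As $(\ell/\delta)^2=\max(1,k^3/m)$, this proves \eqref{Samples}.

\medskip
\noindent\emph{Step 3: Interpolation in $1/m$.} For $0\leq y\leq8\sqrt k$ and complex $|w|\leq1/k$, put
\begin{align*}
\Psi(w,y)&=\frac{c_0(1+w)y^2}{2}+\frac1w\log\cos\big(y\sqrt{c_0w}\big)\\
&=\Big(\frac{c_0y^2}{2}-\frac{c_0^2y^4}{12}\Big)w-\frac{c_0^3y^6}{45}w^2-\cdots.
\end{align*}
Here $c_0|w|y^2\leq\frac14$, and $|\log\cos z+z^2/2|\leq|z|^4$ for $|z|\leq\frac12$. Thus $\Psi$ is analytic in $w$ and $|\Psi|\leq1+k/16$. For $0\leq t\leq\delta$ define
\begin{align*}
F(t,w)=\int_{[0,8\sqrt k]}\cos(y/2)\,e^{-(1/4-t)y^2/2}\,e^{\Psi(w,y)}\,d\nu(y),
\end{align*}
so that $|F|\leq e^{2k}$. The values $F(t,0)$ and $F(t,1/m)$ are the Fourier integrals for $U(t)$ and $U_m(t+b^2)$, with the frequencies $y>8\sqrt k$ removed. In both cases the normal term has variance at least $\frac18$, so the removed part is at most $3e^ke^{-4k}$ in modulus. Therefore,
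\begin{align}
|F(t,0)-U(t)|\leq1\qquad\text{and}\qquad|F(t,1/m)-U_m(t+b^2)|\leq1.\label{Truncation}
\end{align}

Let $\sigma(t)$ be the sign of $\partial_w^2F(t,0)$ and put $\Phi(w)=\int_0^\delta t\sigma(t)F(t,w)\,dt$. By \eqref{Samples}, \eqref{Truncation} and the non-negativity of $U_m$, Lemma \ref{Interpolation} applies to $\Phi/(C\Lambda\delta^2)$. Hence
\begin{align}
\int_0^\delta t\,|\partial_w^2F(t,0)|\,dt=\Phi''(0)\leq C\Lambda\delta^2k^6=C\Lambda\delta^{-2}.\label{Fourth}
\end{align}
Differentiation in $t$ multiplies the integrand of $F$ by $y^2/2$. The series for $\Psi$ thus shows that, for absolute constants $\alpha_0$ and $\alpha_1$,
\begin{align}
\partial_w^2F(t,0)=\frac{c_0^4}{9}\,\partial_t^2\big(\partial_t^2+\alpha_1\partial_t+\alpha_0\big)F(t,0).\label{Operator}
\end{align}

\medskip
\noindent\emph{Step 4: The bound on $\Lambda$.} On $[0,1]$ put $V(x)=F(\delta x,0)/\Lambda$ and
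\begin{align*}
Y=V''+\alpha_1\delta V'+\alpha_0\delta^2V.
\end{align*}
Then $|V|\leq2$, and \eqref{Fourth} and \eqref{Operator} give $\int_0^1x|Y''(x)|\,dx\leq C$. Now $Y(x)$ is the sum of an affine function and $\int_x^1(y-x)Y''(y)\,dy$, and the latter is bounded by $C$. Fix a non-zero $\chi\geq0$ in $C_c^\infty(0,1)$. Integration by parts shows that $\int\chi Y$ and $\int x\chi Y$ are $O(1)$, which bounds the affine function as well. Thus $|Y|\leq C$. The function $V'+\alpha_1\delta V$ consequently has bounded derivative and bounded integral, so $|V'|\leq C$. By \eqref{Truncation} and $U(0)=1$,
\begin{align}
U(t)\leq3+C\Lambda t/\delta\qquad\text{for }0\leq t\leq\delta.\label{Lipschitz}
\end{align}

Let $0<\gamma\leq\frac14$. Use \eqref{Lipschitz} on $[0,4\gamma\delta]$, and use \eqref{Growth} with $r=\gamma\delta$ on $[4\gamma\delta,\delta]$. Together they give
\begin{align*}
\Lambda\leq C\gamma^{-\beta/2}(1+\gamma\Lambda).
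\end{align*}
Since $\beta/2<1$, a small absolute choice of $\gamma$ gives $\Lambda\leq C$. Finally, \eqref{LambdaLower} yields $\eta\geq c\delta^{\beta/2}=ck^{-3\beta/4}$. This proves Proposition \ref{Dual} and completes the proof of Theorem \ref{Main4}. \qed

\section{Closing Remarks and Open Questions}\label{Section8}

The two factors of the exponent $3\beta/4$ have different sources. The number $\beta$ comes from the inequality $s_1\geq\rho n$, which becomes a square-root boundary at density $1/2$. The factor $3/4$ comes from the remaining singular values. They determine the angle of the sector in Lemma \ref{Comparison}(a), and they supply the profiles used in Step 2.

Theorems \ref{Main2}, \ref{Main3} and \ref{Main4} are proved only for Rademacher summands.

\begin{problem}
For which pairs $(X,p)$ does \eqref{Limit} imply quasirandomness with no assumption on the density?
\end{problem}

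The model in Theorem \ref{Main4}(b) is obtained by duality, and $n$ tends to infinity with $\eps$ fixed. It gives no rate in $n$.

\begin{problem}
Suppose $X$ is Rademacher and $p\leq1/2$. What is the order of the smallest value of $d_p(G_n)$ among random graphs of order $n$?
\end{problem}

\end{document}
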